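\documentclass[letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Nearly Log-Squared Update Time Lower Bound for Sequential Isotonic L2 Regression That Holds Even with Polynomial Query Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to doubly logarithmic factors, how much can be gained by postponing work in sequential isotonic L2 regression. Unordered samples arrive one at a time, and a query asks for the optimal calibrated loss. We prove that an algorithm with query time $t_q$ needs $\Omega((\log(N/t_q)/\log\log N)^2)$ amortized time per sample. Thus, the total time is not log-linear even if a query may take $N^{1-\epsilon}$ time, or if the loss is requested only once per $N^{1-\epsilon}$ samples. For $K\le N$ quantization levels, the bound holds with $K/t_q$ in place of $N/t_q$. The result is unconditional and allows bounded-error randomization. It holds in the cell-probe model whenever the input numbers and the memory cells have $\Theta(w)$ bits, for any $w\ge\log^4N$. To our knowledge, it is the first superlogarithmic lower bound on update time, for any explicit dynamic problem whose operations and answers have $O(1)$ words, that tolerates polynomial query time.
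\end{abstract}

\section{Introduction}

The scores of a learning model often rank the samples well while estimating the targets poorly. They are therefore passed through a calibrator, which is fitted to minimize a loss. The calibrator may be a sigmoid \cite{platt}, a histogram \cite{binning} or an arbitrary monotone function \cite{zadrozny}. The last choice is isotonic regression, and the pool adjacent violators algorithm solves it in linear time on sorted data \cite{ayer}. Its optimal loss is of interest in its own right. Subtracting it from the uncalibrated loss measures the miscalibration of the model \cite{corp}, so it is a natural quantity to monitor as data accumulate.

Refitting is harder when the samples arrive out of order. Gokcesu and Gokcesu \cite{source} aim for logarithmic time per sample, and they obtain $O(K\log N)$ when the outputs are quantized to $K$ levels. Without quantization, the fit is given by the convex hull of the cumulative sums of the data. The method of Overmars and van Leeuwen \cite{ovl} maintains such a hull, together with sums over its edges, in $O(\log^2N)$ time per sample, as Tatti showed for ROC curves \cite{tatti}. The logarithmic time hull of Brodal and Jacob \cite{bj} does not apply directly, because one sample translates a whole suffix of the points.

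The usual remedy for expensive updates is batching. If the loss is needed only at the end, we can sort and pool in $O(N\log N)$ total time. We may hope for the same total when the loss is needed rarely, say after every $\sqrt N$ samples. A whole batch then has to produce only one number.

The known lower bound methods do not exclude this. The bounds of order $(\log N/\log\log N)^2$ for other dynamic problems, due to Larsen \cite{larsen}, Weinstein and Yu \cite{wy} and Ko \cite{ko1,ko2,ko3}, show that the \emph{queries} are slow when the updates are reasonably fast. They say nothing once a query may take $\log^2N$ time. The bound of \cite{bhn} for matrix-vector products uses few queries, but each of them reads and returns a long vector. Lower bounds on the \emph{update} time that tolerate nearly linear query time were proved for graph connectivity by P\u{a}tra\c{s}cu and Thorup \cite{pt}. They are the closest results to ours, and they reach $\Omega(\log N)$.

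We show that batching does not give a log-linear algorithm. With query time $t_q$, the amortized time per sample is
\begin{align*}
\Omega\left(\left(\frac{\log(\min\{N,K\}/t_q)}{\log\log N}\right)^{2}\right).
\end{align*}
In particular, for the unquantized problem, the $O(\log^2N)$ update time is optimal up to a factor $O((\log\log N)^2)$ among all algorithms with query time at most $N^{1-\epsilon}$. The bound holds for every precision $w\ge\log^4N$. Hence, it covers the algorithms whose number of word operations does not depend on the precision, such as those of \cite{source,ovl}.

We use the epochs of Fredman and Saks \cite{fs}, and cell sampling \cite{ptw} as combined with epochs by Larsen \cite{larsen}. We describe addresses by a Bloom-type filter, as in \cite{pt}. Larsen's encoding names the queries that the sampled cells resolve. We cannot do so, since naming a batch takes far more bits than its answer contains. Instead, we plant the cells of one batch in the sample and let the decoder draw further batches from the posterior distribution. This kind of resampling is used in a proof of the spread lemma \cite{spread}. The new steps are a forest of prefix sums hidden in one isotonic fit, and a rank argument showing that the resampled batches give many independent equations at one depth of the forest.

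Section~\ref{sec:prob} gives the problem and the model. Section~\ref{sec:forest} builds a data set whose optimal loss is a sum over tree paths. Section~\ref{sec:seq} turns it into a random input sequence and locates the weak point of a supposedly fast algorithm. Section~\ref{sec:lower} proves the lower bound and a nearly matching upper bound.

\section{Problem Definition}\label{sec:prob}

The $n^{th}$ sample consists of a score $x_n$, a target $y_n$ and a weight $\alpha_n>0$. Scores may repeat. The output set $\Q$ is either $\Re$, in which case we put $K=\infty$, or the uniform grid
\begin{align}
\Q_K=\{1,3,\ldots,2K-1\}.
\end{align}

\begin{definition}
The optimal loss of the samples seen so far is
\begin{align}
L=\min_{C(\cdot)}\sum_n\alpha_n(y_n-C(x_n))^2,
\end{align}
where $C(\cdot)$ ranges over the nondecreasing maps from $\Re$ to $\Q$.
\end{definition}

\begin{definition}\label{def:seq}
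The sequential problem starts with no samples and receives two kinds of operations online. An \emph{insertion} adds a sample whose three components are integers of at most $w/4$ bits. A \emph{query} asks for an integer within distance $1$ of $L$. There are at most $N$ insertions.
\end{definition}

\begin{definition}
A cell-probe algorithm keeps its state between operations in cells of $w$ bits with $w$-bit addresses. Its cost is the number of probes, i.e., reads and writes of cells. Computation and access to a random string are free. On every fixed input sequence, each answer must be correct with probability at least $2/3$. The algorithm has amortized update time $t_u\ge1$ and query time $t_q$ if every sequence with $r$ queries has expected cost at most $Nt_u+rt_q$.
\end{definition}

Logarithms are in base $2$, and $[a]=\{1,\ldots,a\}$. Throughout, $N$ exceeds a sufficiently large absolute constant, and
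\begin{align}
w\ge\log^4N,\qquad \kappa=\min\{N,K\}.
\end{align}
We fix an integer $1\le m\le\kappa$, which sets the batch size, and let
\begin{align}
A&=2^{\lceil\log\log N\rceil}, & B&=A^4, & D&=\left\lfloor\frac{\log(\kappa/m)}{4\log B}\right\rfloor,\nonumber\\
R&=B^{2D}, & M&=2^{\lfloor w/30\rfloor}, & \Lambda&=N^3.
\end{align}
Our goal is a lower bound of $\Omega(ND^2)$ probes, so we assume $D\ge1$. Note that
\begin{align}
mB^{4D}\le\kappa,\qquad D\le\frac{A}{16\log A},\qquad w\ge\frac{A^4}{16}.\label{eq:par}
\end{align}

\section{From an Optimal Monotone Mapping to a Sum over Tree Paths}\label{sec:forest}

\subsection{Optimal Gain of a Sequence}

We first work with an ordered list of \emph{sites}. Site $s$ has a weight $\beta_s>0$ and a moment $\mu_s$, which stands for its weight times its target. The \emph{gain} of the list is
\begin{align}
G=\max_{z}\sum_s(2\mu_sz_s-\beta_sz_s^2),
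\end{align}
where $z$ ranges over the nondecreasing sequences in $\Q$. The mean of a run of consecutive sites is its total moment divided by its total weight. A run is \emph{solid} if none of its prefixes has a smaller mean than the whole run.

The first lemma is the classical optimality condition, combined with the rounding theorem of \cite{source}.

\begin{lemma}\label{lem:solid}
Suppose the list is partitioned into solid runs with increasing means. Then an optimal $z$ maps each run to a point of $\Q$ nearest to its mean. A run of total weight $\beta$ and total moment $\mu$ contributes $\max_{z\in\Q}(2\mu z-\beta z^2)$ to $G$.
\end{lemma}
\begin{proof}
Take a solid run with mean $\bar y$. The prefix sums of $\mu_s-\beta_s\bar y$ are nonnegative and their total is zero. Summation by parts gives $\sum_s(\mu_s-\beta_s\bar y)z_s\le0$ for nondecreasing $z$. Hence, on this run,
\begin{align*}
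\sum_s(2\mu_sz_s-\beta_sz_s^2)&\le\sum_s\beta_s(2\bar yz_s-z_s^2)\\
&\le\beta\max_{z\in\Q}(2\bar yz-z^2).
\end{align*}
Equality holds when $z$ is constant and equal to a point of $\Q$ nearest to $\bar y$. These points are nondecreasing from run to run.
\end{proof}

\subsection{A Forest of Sites}

Take $m$ complete $B$-ary trees of depth $D$. Every internal node $v$ holds an \emph{offset} $\rho_v\in[R]$ and \emph{entries} $X_v[1],\ldots,X_v[BR]\in[M]$. The \emph{cut} of its child number $c\in[B]$ is
\begin{align}
\pi_v(c)=(c-1)R+\rho_v.
\end{align}
A \emph{selection} chooses one root-to-leaf path in every tree. We write it as $q=(q_0,\ldots,q_{D-1})$, where $q_j\in[B]^m$ lists the children taken at depth $j$.

Let $\Delta=4BR+8$ and $\sigma_{i,j}=((i-1)(D+1)+j)\Delta$ for $i\in[m]$ and $0\le j\le D$. We turn the forest into a list of sites recursively.

A leaf is a single \emph{switch} site of weight $1$. Its moment is $0$ when it is off and $\Lambda^{D+1}$ when it is on. A node $v$ of depth $j<D$ in tree $i$ consists of the following parts in order, where $\sigma=\sigma_{i,j}$.
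\begin{enumerate}
\item For $u=1,\ldots,BR$, a \emph{pair} of sites of weight $1$, with moments $\sigma+4u-X_v[u]/M$ and $\sigma+4u+X_v[u]/M$.
\item An \emph{anchor} of weight $\Lambda^{D-j}$ and moment $\Lambda^{D-j}(\sigma+4(BR+\rho_v)+2)$.
\item For $c=B,B-1,\ldots,1$, a \emph{link} of weight $1$ and moment $-4R\Lambda^{D-j}$, followed by the sites of child $c$.
\end{enumerate}
Tree $i$ is followed by a \emph{terminal} of weight $\Lambda^{D+1}$ and moment $\Lambda^{D+1}(\sigma_{i,D}-1)$. The trees are listed in the order $1,\ldots,m$. By \eqref{eq:par}, there are at most $6mB^{3D}\le N/2$ sites, and $m(D+1)\Delta\le\kappa-1$.

Let $\xi(x)=2x^2$ if $\Q=\Re$, and $\xi(x)=4Mx$ if $\Q=\Q_K$. In both cases, $\xi$ is injective and integer valued on $[M]$. The \emph{path sum} of a selection is
\begin{align}
F(q)=\sum_{(v,c)}\ \sum_{u=1}^{\pi_v(c)}\xi(X_v[u]),
\end{align}
where $(v,c)$ ranges over the $mD$ steps of the selected paths.

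\begin{lemma}\label{lem:forest}
Suppose exactly the $m$ switches selected by $q$ are on. Then
\begin{align*}
G=G_0+F(q)/M^2,
\end{align*}
where $G_0$ depends only on $q$ and the offsets. Moreover, an optimal $z$ has all its values in $[0,N]$.
\end{lemma}
\begin{proof}
We partition tree $i$ and its terminal as follows. For each selected step $(v,c)$, every site of the first $\pi_v(c)$ pairs of $v$ is a run by itself. The next run, which we call a \emph{bridge}, extends up to and including the link of child $c$. The last run, the \emph{tail}, extends from the selected switch to the terminal.

Consider a bridge at depth $j$, and let $\pi=\pi_v(c)$. Measure weights and moments in units of $\Lambda^{D-j-1}$. All its sites except the anchor of $v$ have weight at most $1$. All its sites except the anchor and the links of $v$ have moment at most $N$ in absolute value. Thus, a prefix that contains the anchor and $k$ links of $v$ has mean
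\begin{align*}
\frac{\Lambda z_k+\delta_1}{\Lambda+\delta_2},\qquad z_k=\sigma+4(BR+\rho_v-kR)+2,
\end{align*}
where $|\delta_1|\le N^2$ and $0\le\delta_2\le N$. Since $0\le z_k\le N$, this mean is within $2/N$ of $z_k$.

The whole bridge has $k=B-c+1$, so its mean is within $2/N$ of $\sigma+4\pi+2$. A proper prefix that contains the anchor has fewer links and hence a larger mean. A prefix that ends before the anchor has mean at least $\sigma+4\pi+3$. Therefore, the bridge is solid.

The same estimate in units of $\Lambda^D$ shows that the tail has mean within $2/N$ of $\sigma_{i,D}$. Its proper prefixes contain the switch but not the terminal, so their means are at least $(\Lambda-N^2)/N>N$. The tail is solid as well.

The single sites at depth $j$ have increasing means in $[\sigma+3,\sigma+4\pi+1]$. By the choice of $\Delta$, the means of all the runs increase along the whole list and lie in $[1,\kappa-1]$. Hence, Lemma~\ref{lem:solid} applies.

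Bridges and tails contain only whole pairs, so their weights and moments do not depend on the entries. Each remaining pair has means $z\pm a$, where $z=\sigma+4u$ is even and $a=X_v[u]/M\in(0,1]$. If $\Q=\Re$, it contributes $2z^2+2a^2$. If $\Q=\Q_K$, its sites are mapped to $z\pm1$ and it contributes $2z^2-2+4a$. In both cases, the contribution is a constant plus $\xi(X_v[u])/M^2$.
\end{proof}

\subsection{Realizing the Forest with Insertions}

Let $\Gamma=M^2N^4$. Initially, all entries are $M$, all offsets are $1$ and all switches are off. For the $s^{th}$ site, we insert a sample with score $s$, target $\mu_s/\beta_s$ and weight $\Gamma\beta_s$. To add $\delta$ to $\mu_s$ later, we insert a sample with score $s$, target $\Gamma\delta$ and weight $1$.

Changing an offset or a switch takes one insertion, and changing an entry takes two. All the inserted numbers are integers of at most $w/15+O(\log^2N)$ bits, as Definition~\ref{def:seq} allows.

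\begin{proposition}\label{prop:decode}
Suppose exactly the switches selected by $q$ are on. Then $F(q)$ is determined by $q$, the offsets, the number $\sum_n\alpha_ny_n^2$ and any correct answer to a query.
\end{proposition}
\begin{proof}
Let $k_s$ be the number of later insertions at site $s$. We have
\begin{align*}
\sum_n\alpha_ny_n^2-L=\max_z\sum_s\left[\Gamma(2\mu_sz_s-\beta_sz_s^2)-k_sz_s^2\right].
\end{align*}
This is at most $\Gamma G$. Substituting the optimizer of Lemma~\ref{lem:forest} shows that it is at least $\Gamma G-N^3$. A correct answer therefore gives $G$ within $(N^3+1)/\Gamma<1/(2M^2)$, which determines the integer $F(q)=M^2(G-G_0)$.
\end{proof}

\section{Sequentializing the Forest}\label{sec:seq}

We number the nodes of depth $j$ in each tree from $0$ to $B^j-1$. Let $\mathrm{rev}(\cdot)$ reverse the $\log(BR)$ bits of a number in $\{0,\ldots,BR-1\}$. After the initial insertions, the input has $T=\lfloor N/(10m)\rfloor$ rounds. Round number $Da+j$, with $0\le j<D$, is as follows.
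\begin{enumerate}
\item Turn off the switches that are on.
\item In each tree, \emph{visit} the node $v$ of depth $j$ with number $a\bmod B^j$. Replace its offset by a uniform element of $[R]$. Replace its entry at position $1+\mathrm{rev}(\lfloor a/B^j\rfloor\bmod BR)$ by a uniform element of $[M]$.
\item Choose a uniform selection, turn on its $m$ switches and make a query. We call this step the \emph{test}.
\end{enumerate}
All the random choices are independent. A round has at most $5m$ insertions. Hence, the input has at most $N$ insertions and at most $N/m$ queries. Each node of depth $j$ is visited exactly once in any $DB^j$ consecutive rounds.

Let $\gamma=1/400$. Until the proof of Theorem~\ref{thm:main}, we consider an algorithm whose expected cost on this input is at most
\begin{align}
\gamma ND^2/44\le\gamma TmD^2/4.\label{eq:fast}
\end{align}
We now fix a round, an epoch and a depth.

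\begin{lemma}\label{lem:round}
There is a round $\tau>T/2$ such that, for every $\ell\le\tau$, the $\ell$ rounds ending with $\tau$ have expected cost at most $\gamma\ell mD^2$.
\end{lemma}
\begin{proof}
Call a round bad if some interval ending with it violates the bound. Take the last bad round and such an interval, and repeat on the rounds before this interval. We obtain disjoint intervals that cover all the bad rounds. Each costs more than $\gamma mD^2$ per round, so their total length is at most $T/4$ by \eqref{eq:fast}.
\end{proof}

From now on, ``the test'' is the test of round $\tau$, and $q$ is its selection. Let $\ell_e=DB^{D+e}$ for $0\le e\le D$. By \eqref{eq:par}, $\ell_D\le T/2$. For $e\in[D]$, \emph{epoch} $e$ consists of the rounds $\tau-\ell_e+1,\ldots,\tau-\ell_{e-1}$.

The last write to a cell before the test lies in at most one epoch. The test has expected cost at most $\gamma mD^2$. Hence, we can fix an epoch $e$ such that the test probes, in expectation, at most $\gamma mD$ cells of $W\setminus U$. Here, $W$ is the set of cells written in epoch $e$, and $U$ is the set of cells written between this epoch and the test.

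To describe $W$ cheaply, give each address $a$ an independent uniform number $h(a)\in(0,1]$, and put it in the \emph{bucket} $\lceil h(a)A(|W|+1)\rceil$. A bucket is \emph{occupied} if it contains a cell of $W$.

The \emph{history} $\omega$ consists of $h$, the random string of the algorithm, and all the random choices of the input before the test. It is independent of $q$. Let $\T(\omega,q)$ be the set of occupied buckets in which the test probes a cell outside $U$.

\begin{lemma}\label{lem:bucket}
The expected number of cells of $W$ in the buckets of $\T(\omega,q)$ is at most $2\gamma mD$. In particular, $\E|\T(\omega,q)|\le2\gamma mD$.
\end{lemma}
\begin{proof}
Such a cell is either a probed cell of $W\setminus U$, or it shares its bucket with a different probed cell. The execution is independent of $h$. Thus, each probed cell shares its bucket with at most $1/A$ other cells of $W$ in expectation. The total is at most $\gamma mD+\gamma mD^2/A\le2\gamma mD$.
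\end{proof}

Let $S$ contain each bucket independently with probability $1/B$. We plant the buckets of the test in it, i.e., we set
\begin{align}
S^*=S\cup\T(\omega,q).
\end{align}
Given $\omega$ and $q$, the law of $S^*$ is that of $S$ conditioned on containing $\T(\omega,q)$. Its density with respect to the law of $S$ is therefore
\begin{align}
B^{|\T(\omega,q)|}\,\mathbf{1}[\T(\omega,q)\subseteq S^*].\label{eq:density}
\end{align}
Since $q$ is uniform, its posterior probability given $(\omega,S^*)$ is proportional to \eqref{eq:density}.

\begin{lemma}\label{lem:depth}
There is a depth $j<D$ with the following property. Let $\nu$ be the conditional law of $q$ given $(\omega,S^*,q_0,\ldots,q_{j-1})$, and let $\nu_j$ be its marginal on $q_j$. Then
\begin{align*}
\Pr\left[\nu_j(q_j)>B^{-7m/8}\right]\le1/20.
\end{align*}
\end{lemma}
\begin{proof}
Mutual information is at most the expected divergence from any fixed reference law. Using the law of $S$ as the reference, \eqref{eq:density} and Lemma~\ref{lem:bucket} give
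\begin{align*}
I(q;S^*\mid\omega)\le\E|\T(\omega,q)|\log B\le2\gamma mD\log B.
\end{align*}
By the chain rule, some $j$ satisfies
\begin{align*}
\E\log(B^m\nu_j(q_j))&=I(q_j;S^*\mid\omega,q_0,\ldots,q_{j-1})\\
&\le2\gamma m\log B.
\end{align*}
Since $x\log(1/x)\le1$, the negative part of $\log(B^m\nu_j(q_j))$ has expectation at most $1$. We apply Markov's inequality to the positive part. The probability in the statement is at most
\begin{align*}
\frac{2\gamma m\log B+1}{(m/8)\log B}\le16\gamma+\frac8{\log B}\le\frac1{20},
\end{align*}
as claimed.
\end{proof}

\section{A Nearly Log-Squared Lower Bound for Batched Algorithms}\label{sec:lower}

We use the algorithm to compress random data. The \emph{unknown} entries are those written at depth $j$ during the first $\ell_e/2$ rounds of epoch $e$. Each node of depth $j$ has $g$ of them, and there are $n$ in total, where
\begin{align}
g=B^{D+e-j}/2\ge2B,\qquad n=mB^jg=\frac{m\ell_e}{2D}.\label{eq:n}
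\end{align}
A node of depth $j$ is visited $2g\le BR$ times in the last $\ell_e$ rounds, so no unknown entry is overwritten before the test. Any $g$ consecutive integers have distinct residues modulo $g$, which is a power of two. By the bit reversal, each of the $g$ consecutive blocks of $BR/g$ positions in a node contains exactly one unknown entry.

Let $X\in[M]^n$ list the unknown entries. It is uniform and independent of the other components of $\omega$. We sample $\omega$ and $S$ once, and perform the following experiment.
\begin{enumerate}
\item Make $g/B$ independent \emph{draws}. A draw resamples the offsets written at depth $j$ in the last $DB^j$ rounds and keeps all the other components of $\omega$. These are exactly the offsets of depth $j$ in force at the test. They are written after epoch $e$, so $W$ and the buckets do not change.
\item For each draw, choose $B^j$ independent uniform selections, called \emph{seeds}. The history of the draw, the seed and $S$ define a set $S^*$ and a law $\nu$ as in Lemma~\ref{lem:depth}.
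\item For each seed, sample $J=mA^3$ selections from $\nu$, called \emph{trials}. Each is obtained from a fresh uniform real number by inverting the distribution function of $\nu$ in a fixed order.
\end{enumerate}
There are $(g/B)B^jJ=n/A$ trials, which we process in this nested order. The \emph{public} information consists of all the underlying random choices except $X$. It includes the resampled offsets, the seeds, the uniform numbers, and an infinite sequence of biased bits that defines $S$. It is independent of $X$.

For a node $v$ of depth $j$ and $b\in[g]$, let $Y_{v,b}$ be the sum of $\xi$ over the first $b$ unknown entries of $v$, in order of position. The vector $Y\in\Re^n$ is an invertible linear image of the vector $\xi(X)$. Let $b(v,c)$ be the number of unknown entries of $v$ at positions up to $\pi_v(c)$. Consecutive cuts are $R\ge2BR/g$ apart, so a whole block lies between them. Hence, $b(v,c)$ is strictly increasing in $c$.

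Suppose a trial takes the steps $(v_i,c_i)$, $i\in[m]$, at depth $j$. The nodes $v_i$ are those of its seed. The path sum of the trial is a public quantity plus $\langle\phi,Y\rangle$, where $\phi$ is the indicator vector of the coordinates $(v_i,b(v_i,c_i))$ with $b(v_i,c_i)>0$. For a fixed draw and seed, the map from $(c_1,\ldots,c_m)$ to $\phi$ is injective.

A trial is \emph{useful} if two conditions hold. First, the algorithm answers correctly when this trial is used as the test after the history of its draw. Second, its vector $\phi$ is outside the span of the vectors of the earlier useful trials.

\begin{lemma}\label{lem:useful}
Each trial is useful with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\omega$ be the history of the draw, $q$ the seed and $q'$ the trial. Since $q'$ is sampled from a conditional law of $q$, the triples $(\omega,S^*,q')$ and $(\omega,S^*,q)$ have the same distribution. Thus, the answer is wrong with probability at most $1/3$. By Lemma~\ref{lem:depth}, we also have $\nu_j(q'_j)\le B^{-7m/8}$ except with probability $1/20$.

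Let $V$ be the span of the vectors of the useful trials so far. During the experiment, we maintain a set $P$ of $\dim V$ coordinates, called pivots, such that a vector of $V$ is determined by its restriction to $P$. When $V$ gains a dimension, the vectors of $V$ that vanish on $P$ form a line. We add to $P$ the first coordinate on which this line is nonzero.

Consider $V$ and $P$ just before the present trial. Let $p_i$ be the number of $c\in[B]$ with $(v_i,b(v_i,c))\in P$. We bound $\E\sum_ip_i$ according to when the pivots were added.
\begin{enumerate}
\item At most $n/A$ pivots come from earlier draws. They are independent of the present offsets and seed. Fix such a pivot $(v,b)$. The seed passes through $v$ with probability $B^{-j}$. At most $2BR/g$ positions have exactly $b$ unknown entries up to them, and each position is a cut of $v$ with probability $1/R$. The expected contribution of these pivots is at most
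\begin{align*}
\frac nA\cdot B^{-j}\cdot\frac{2B}g=2J.
\end{align*}
\item At most $B^jJ$ pivots come from earlier seeds of the present draw. They are independent of the present seed, so their expected contribution is at most $J$.
\item At most $J$ pivots come from the present seed.
\end{enumerate}
By Markov's inequality, $\sum_ip_i\le80J$ except with probability $1/20$.

The restriction of $\phi$ to the pivots of $v_i$ takes at most $1+p_i$ values as $c_i$ varies. When $\sum_ip_i\le80J$, the number of tuples $(c_1,\ldots,c_m)$ with $\phi\in V$ is therefore at most
\begin{align*}
\prod_{i=1}^m(1+p_i)\le(1+80J/m)^m\le(81B^{3/4})^m.
\end{align*}
Given everything that precedes it, the trial has law $\nu$. The probability that $q'_j$ is one of these tuples and also satisfies $\nu_j(q'_j)\le B^{-7m/8}$ is at most $(81B^{-1/8})^m\le1/20$.

Altogether, the trial fails to be useful with probability at most $1/3+3/20<1/2$.
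\end{proof}

\begin{lemma}\label{lem:message}
There is a prefix-free message which, together with the public information, determines the useful trials and their values $\langle\phi,Y\rangle$. Its expected length is $O(nw/(A\log^2A))$ bits.
\end{lemma}
\begin{proof}
The message has six parts. A cell is listed with its address and its contents.
\begin{enumerate}
\item The number $|W|$ and the set of occupied buckets.
\item The cells of $W$ in the buckets of $S$, as they are at the end of epoch $e$.
\item The cells written after epoch $e$ but before the last $DB^j$ rounds, as they are when these rounds begin. This part is common to all the draws.
\item For each draw, the cells written in the last $DB^j$ rounds before the test, as they are when the test begins. We also include the weighted sum of squared targets at the time of the query, which is the same for every selection.
\item For each seed $q$, the cells of $W$ in the buckets of $\T(\omega,q)$, as they are at the end of epoch $e$.
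\item For each trial, a bit that tells whether it is useful.
\end{enumerate}

The decoder computes the memory at the start of epoch $e$ from the public information. Fix a draw and a seed. Parts 3 and 4 give $U$ and its contents. Parts 1, 2 and 5 give $S^*$ and all the cells of $W$ in its buckets.

For every selection $q'$, the decoder simulates the test, keeping track of the test's own writes. It stops if the test probes a cell outside $U$ whose bucket is occupied and not in $S^*$. For every other cell, it knows the true contents at the start of the test, since the cell is either listed or unchanged from the start of epoch $e$. Hence, the simulation finishes exactly when $\T(\omega,q')\subseteq S^*$. In that case, the decoder learns $\T(\omega,q')$ and the answer of the algorithm.

By \eqref{eq:density}, the decoder can now compute $\nu$ and reproduce the trials. Every trial lies in the support of $\nu$, so its answer is known. For a useful trial, Proposition~\ref{prop:decode} gives the path sum, and hence $\langle\phi,Y\rangle$.

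We bound the length with Lemma~\ref{lem:round} and \eqref{eq:n}. We have $\E|W|\le\gamma\ell_emD^2=O(nD^3)$. Part 1 describes at most $|W|$ out of $A(|W|+1)$ buckets, so it has $O(nD^3\log A)$ bits in expectation. Part 2 has $\E|W|/B=O(nD^3/B)$ cells in expectation. Part 3 has at most $\gamma\ell_{e-1}mD^2=O(nD^3/B)$. Part 4 has $O(mB^jD^3)$ words per draw. By Lemma~\ref{lem:bucket}, part 5 has $O(mD)$ words per seed. Together, parts 4 and 5 have $O(nD^3/B)$ words. The expected length is therefore
\begin{align*}
&O\left(nD^3\log A+\frac{nD^3w}{B}+\frac nA\right)\\
&\qquad=\frac{nw}A\cdot O\left(\frac{D^3A\log A}w+\frac{D^3}{A^3}+\frac1w\right).
\end{align*}
By \eqref{eq:par}, the last factor is $O(1/\log^2A)$.
\end{proof}

\subsection{Complexity analysis}

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. Let $N$ be sufficiently large, $w\ge\log^4N$ and $1\le m\le\kappa=\min\{N,K\}$. There is a distribution on sequences of at most $N$ insertions and at most $N/m$ queries on which every algorithm makes at least
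\begin{align*}
c_0N\left\lfloor\frac{\log(\kappa/m)}{17\log\log N}\right\rfloor^2
\end{align*}
probes in expectation.
\end{theorem}
\begin{proof}
We have $4\log B\le17\log\log N$, so the floor in the statement is at most $D$. There is nothing to prove if $D=0$. Otherwise, we take the input of Section~\ref{sec:seq} and $c_0=\gamma/44$, and suppose that an algorithm satisfies \eqref{eq:fast}.

Let $r$ be the number of useful trials. By Lemma~\ref{lem:useful}, $\E r\ge n/(2A)$. By Lemma~\ref{lem:message}, the decoder obtains $r$ independent linear equations on $Y$, and thus on $\xi(X)$. A solution is determined by $n-r$ suitable coordinates. Since $\xi$ is injective, at most $M^{n-r}$ values of $X$ remain possible.

Given the public information, $X$ has entropy $n\log M$. Given the message as well, its entropy is at most $(n-\E r)\log M$. The expected length of the message is thus at least
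\begin{align*}
\E r\cdot\log M\ge\frac{n}{2A}\left\lfloor\frac w{30}\right\rfloor.
\end{align*}
For large $N$, this contradicts Lemma~\ref{lem:message}.
\end{proof}

\begin{theorem}\label{thm:trade}
Let $w\ge\log^4N$. An algorithm with integer query time $1\le t_q\le\kappa$ has amortized update time
\begin{align*}
t_u=\Omega\left(\left(\frac{\log(\kappa/t_q)}{\log\log N}\right)^2\right).
\end{align*}
In particular, if $\Q=\Re$ and $t_q\le N^{1-\epsilon}$ for a fixed $\epsilon>0$, then $t_u=\Omega((\log N/\log\log N)^2)$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{thm:main} with $m=t_q$. The expected cost of the algorithm is at most $Nt_u+N\le2Nt_u$. The floor can be dropped because $t_u\ge1$.
\end{proof}

The next result shows that this trade-off has the right shape. It is a direct application of \cite{ovl,tatti}.

\begin{proposition}\label{prop:upper}
For every $1\le m\le N$, there is a deterministic linear space algorithm with
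\begin{align*}
t_u=O(\log N+\log^2(2N/m)),\qquad t_q=O(m\log N).
\end{align*}
\end{proposition}
\begin{proof}
We merge equal scores into sites and keep $\sum_n\alpha_ny_n^2$ in one word. The edges of the lower convex hull of the cumulative sums of $(\beta_s,\mu_s)$ are solid runs with increasing means. By Lemma~\ref{lem:solid}, it suffices to add up the gains of these edges. Rounding each gain to a multiple of $1/(4N)$ is accurate enough.

For $k$ sites, the structure of \cite{ovl}, with edges stored as difference vectors as in \cite{tatti}, keeps this hull in a balanced tree. It uses $O(k)$ space and $O(\log^2k)$ time per insertion. The common tangent of two horizontally separated hulls is found in logarithmic time. We also store the subtree sums of the rounded gains, at constant overhead.

We partition the sites into $O(m)$ intervals of at most $2\lceil N/m\rceil$ sites, each with its own structure. An insertion finds its interval in $O(\log N)$ time and updates it. An overfull interval is halved and rebuilt, which preserves the amortized bound.

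A query scans the intervals from left to right with a stack. It computes the common tangent of the new hull and the top hull. It pops the top hull and repeats as long as this tangent is no steeper than the tangent entering the top hull, and then it pushes the new hull. This takes $O(m)$ tangent computations. The full hull consists of $O(m)$ tangents and ranges of stored edges, whose gains are added in $O(m\log N)$ time.
\end{proof}

\begin{remark}
For $\Q=\Re$, the lower bound also holds with targets in $\{0,1\}$, i.e., for the weighted Brier score after isotonic recalibration. Let the integer $Z=2^{\lceil w/15\rceil+O(\log^2N)}$ exceed all the possible values of $|y_n|$ in our input. Replace each sample $(x,y,\alpha)$ by two samples with score $x$, targets $1$ and $0$, and weights $2Z\alpha(Z+y)$ and $2Z\alpha(Z-y)$. At the output $(z+Z)/(2Z)$, their total loss is $\alpha((y-z)^2+Z^2-y^2)$. The optimal loss thus increases by $\sum_n\alpha_n(Z^2-y_n^2)$, which is one more word in part 4 of the message. The weights have at most $w/4$ bits, and the number of insertions only doubles.
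\end{remark}

\begin{remark}
The theorems concern algorithms that can report the optimal loss, and the hard input uses weighted samples. We do not prove a bound for algorithms that only evaluate the calibrator at given scores. The assumption $w\ge\log^4N$ pays for part 1 of the message and accommodates the weights of the anchors. The case $w=\Theta(\log N)$ remains open for polynomial query time.
\end{remark}

Thus, for unquantized isotonic L2 regression, reporting the optimal loss once per $N^{1-\epsilon}$ samples is as expensive as reporting it after every sample, up to a factor $O((\log\log N)^2)$.

\end{document}
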